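# Recursive Splitting for Logarithmically Efficient Unreliability Estimation of Highly Reliable Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the probability $\bar r$ that the terminals of a network become disconnected is a basic rare-event problem, for which Crude Monte Carlo needs about $1/\bar r$ samples. We give a splitting algorithm whose cost is subexponential in $\ln(1/\bar r)$ and quasi-polynomial in the network size $\nu$. It applies to every undirected topology and every terminal set, provided that the edges fail independently and one of two conditions holds: either no edge fails with probability above $1/2$ and the expected number of failed edges is $O(\ln\nu)$, or no cut of the $n$-vertex graph fails with probability above $n^{-4}$. Any fixed relative error is then achieved in time $\exp\big((\ln(\nu/\bar r))^{2/3}(\ln\nu)^{O(1)}\big)$. If $n^{-4}$ is relaxed to $n^{-2-\delta}$, the cost is still $\bar r^{\,-o(1)}$ times a quasi-polynomial in $\nu$. The problem is #BIS-hard under each condition, so a fully polynomial scheme is not expected. The main idea is to compute the importance function of the splitting algorithm by splitting as well, recursively.

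*Keywords:* Terminal Network Reliability, Multilevel Splitting, Logarithmic Efficiency, Rare Events

## 1. Introduction

Communication and transport networks are built to fail rarely, and this makes their failure probability hard to measure. We use the standard model. Let $G=G(V,E,W)$ be a connected undirected graph with $n\ge3$ vertices, $m$ edges and at least two terminals $W\subseteq V$. Edge $e$ fails with probability $q_e\in(0,1)$, independently of the others. The unreliability $\bar r$ is the probability that the surviving edges do not connect $W$. We put $\lambda(e)=-\ln q_e$ and measure the size of the network by
$$\nu=n+m+\sum_e\lambda(e).$$
This is at most linear in the input length when the $q_e$ are written as fractions. Running times count operations on real numbers.

Exact computation of $\bar r$ is #P-hard [1]. For $W=V$, Karger [2] found a fully polynomial randomized approximation scheme (FPRAS), which has since been accelerated [3] and extended to hypergraphs [4]. General terminal sets are harder. Feng, Fu and Guo [5] recently gave an FPRAS for the two-terminal *reliability*, and showed that the two-terminal *unreliability* is #BIS-hard. That is, it is at least as hard to approximate as the number of independent sets of a bipartite graph, for which no FPRAS is believed to exist [6].

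Simulation methods for general $W$ include Permutation Monte Carlo (PMC) and Lomonosov's turnip (LT) [7], generalized splitting [8], and approximate zero-variance importance sampling [9]. Their guarantees typically concern a fixed graph whose edges become more reliable. Vaisman, Kroese and Gertsbakh [10] showed that this can be misleading, since the variance of LT may grow exponentially with the graph. They combined LT with splitting and obtained an FPRAS for special families, in which the score of a trajectory depends only on its length.

Two earlier guarantees are closest to ours. Karp and Luby [11] gave an FPRAS for *planar* networks in which $\prod_e(1+q_e)$ is polynomially bounded. Karger's cut enumeration [2] applies to any topology when every cut fails with probability at most $n^{-2-\delta}$. For general $W$, however, its cost bound is a fixed power of $1/\bar r$ when the weakest cut fails with probability $n^{-\Theta(1)}$.

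In this paper we ask for *logarithmic efficiency*, that is, a cost of $\bar r^{\,-o(1)}$, with a bound that holds uniformly over growing networks. Let $\varepsilon\in(0,1)$ be the required relative error, let $M\ge\ln n$, and put
$$\ell=\ln\frac1{\varepsilon\bar r}+M .$$
We prove that time
$$\varepsilon^{-2}\exp\!\Big(O\big((M\ell)^{2/3}\ln^4(\nu\ell)\big)\Big)\tag{1}$$
suffices, for every topology and terminal set, in either of two cases:

* All $q_e\le1/2$ and $\sum_eq_e\le M$. With $M=O(\ln\nu)$ this is the reliability assumption of [11], without planarity.
* Every cut fails with probability at most $n^{-4}$. Here $M=O(\ln n)$.

If every cut fails with probability at most $n^{-2-\delta}$, for a fixed $\delta>0$, we obtain $\varepsilon^{-2}\exp\big(O(\ell/\ln(2+\ell)+\ln^{12}\nu)\big)$ with $M=O(\ln n)$.

When $M=O(\ln\nu)$ and $\varepsilon$ is fixed, each bound is $\bar r^{\,-o(1)}$ times a quasi-polynomial in $\nu$. Thus the network may be far larger than $\ln(1/\bar r)$. We know of no earlier estimator with this property on these classes. We do not obtain it for all networks: a large sparse graph with constant $q_e$ satisfies none of the assumptions in a useful range.

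The proof combines several known tools. We pass from failures to cuts by the Edwards–Sokal coupling [12]. We represent entropy by logistic noise, as in the perturbation methods of [13, 14]. The resulting convex problem is exponentially large, and we solve it only along simulated trajectories, an idea related to nested simulation for optimal stopping [15] and to lazily evaluated gradient methods [16]. Räcke's trees [17, 18], used to precondition flow problems in [19], supply the coordinates. The new point is that the optimal solution is sparse in these coordinates. As a result, the recursion depth depends on the network size only through logarithms.

The paper is organized as follows. Section 2 shows that LT is not logarithmically efficient on our networks and rewrites $\bar r$ as a sum over cuts. Section 3 presents the algorithm and its analysis. Section 4 derives the stated bounds and the hardness result. Section 5 concludes.

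## 2. Permutation Monte Carlo and Cuts

In PMC, edge $e$ is born at an exponential time with rate $\lambda(e)$, and the state of the network is read at time 1. The *anchor* is the birth that first connects $W$. One samples the order of births and returns the conditional probability that the anchor occurs after time 1. LT also discards edges whose ends are already connected. The next example shows that these methods can need a power of $1/\bar r$ samples even when $\sum_eq_e\le1$.

**Example 2.1 (A bad example for the turnip).** Join two terminals by $c$ internally disjoint paths with $c^3$ edges each, so that $m=c^4$. On each path one *weak* edge fails with probability $1/m$, and the others fail with probability $1/m^2$. Then $m^{-c}\le\bar r\le \mathrm e\,m^{-c}$. No cycle is formed before the anchor, so LT coincides with PMC.

Let $\mathcal A$ be the event that the anchor is the first birth of a weak edge. It depends only on the order of births. If exactly the weak edges are down at time 1, then the network has failed and $\mathcal A$ occurs. The score $Y$ therefore satisfies $\mathbb E(Y1_{\mathcal A})\ge\bar r/4$.

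On $\mathcal A$, either no weak edge is born by time $1/8$, or some path is complete by then. Hence, for large $c$,
$$\mathbb P(\mathcal A)\le m^{-c/8}+c(1-1/c)^{c^3-1}\le2m^{-c/8}.$$
The Cauchy–Schwarz inequality gives $\mathbb E(Y^2)/\bar r^2\ge\bar r^{\,-1/8}/32$.

### 2.1. From Failures to Cuts

For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one end in $S$, and let $\lambda(S)=\sum_{e\in\partial S}\lambda(e)$. The cut $\partial S$ fails with probability $\mathrm e^{-\lambda(S)}$. Write $W=\{s,t_1,\dots,t_k\}$. For disjoint nonempty sets $A,B$ with $s\in A$, define
$$Z(A,B)=\sum_{B\subseteq S\subseteq V\setminus A}\mathrm e^{-\lambda(S)},\qquad f(A,B)=-\ln Z(A,B).$$
The *Gibbs law* of $(A,B)$ gives each such $S$ the probability $\mathrm e^{-\lambda(S)}/Z(A,B)$. Put $Z_j=Z(\{s\},\{t_j\})$.

Draw $S$ from the Gibbs law of $(\{s\},\{t_j\})$. Delete $\partial S$, let the other edges fail as usual, and call the surviving edge set $\omega$. Let $N$ be the number of components of $\omega$ that contain neither $s$ nor $t_j$. Write $\mathbb E_j$ for expectation in this experiment.

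The pair $(S,\omega)$ has probability $\mathbb P(\omega)1\{\omega\cap\partial S=\emptyset\}/Z_j$, where $\mathbb P$ is the original failure law. Each $\omega$ that separates $s$ from $t_j$ is compatible with exactly $2^N$ sets $S$. Therefore
$$\mathbb P(s\nleftrightarrow t_j)=Z_j\,\mathbb E_j\big(2^{-N}\big),\qquad \bar r=\sum_{j=1}^kZ_j\,\mathbb E_j\big(2^{-N}1\{s\leftrightarrow t_i\text{ for all }i<j\}\big).\tag{2}$$

The algorithm takes three parameters, $\beta\in(0,1)$, $M\ge\ln n$ and $\Theta\ge0$, which must satisfy
$$\Phi_\beta:=\sum_{S\subseteq V\setminus\{s\}}\mathrm e^{-\beta\lambda(S)}\le\mathrm e^{M},\tag{C1}$$
$$Z_j\le\mathrm e^{\Theta}\,\bar r\qquad(j=1,\dots,k).\tag{C2}$$
Section 4 verifies these conditions for our networks.

Let $\lambda_W$ be the least value of $\lambda(S)$ over sets that separate $W$. It is found by minimum-cut computations. Put
$$\kappa=\frac1{1-\beta},\qquad \Lambda=\kappa\Big(\lambda_W+2M+\ln\frac{100}{\varepsilon}\Big).$$
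By (C1) and the union bound,
$$\mathrm e^{-\lambda_W}\le\bar r\le\mathrm e^{M-\lambda_W/\kappa},\qquad\text{so that}\qquad \ell\le\Lambda=O(\kappa^2\ell).\tag{3}$$

## 3. The Recursive Splitting Algorithm

We shall construct a cut one vertex at a time and split promising partial cuts. The ideal importance function of a partial cut $(A,B)$ is $Z(A,B)$. Our first task is therefore to approximate $f(A,B)$.

Contract $A$ to a vertex $a$ and $B$ to a vertex $b$, and call the remaining vertices *free*. For a tree $T$ on the contracted vertex set, not necessarily a subgraph, let $T_g$ be one side of the bipartition obtained by removing the tree edge $g$. We use Räcke's theorem [17], in its form for trees on the same vertex set [18]. In polynomial time one can compute a list of trees, with a probability distribution on it, such that for every $S$,
$$\mathbb E_T\sum_{g\in T:\ g\text{ crosses }S}\lambda(T_g)\le C_0\ln n\,\big(\lambda(S)+1\big).\tag{4}$$
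Here $C_0$ is an absolute constant. The term $+1$ appears because we first round the total rate between each pair of vertices up to a positive multiple of $n^{-2}$.

Given $T$, remove the edge $g$ of its $a$–$b$ path for which $\lambda(T_g)$ is smallest. This leaves a forest with roots $a$ and $b$. Number the free vertices $1,\dots,d$ so that parents precede children. Let $\pi(u)$ be the parent of $u$, let $D_u$ consist of $u$ and its descendants, and put $c_u=\lambda(D_u)+1$.

A vector $z\in[-1,1]^d$ defines heights by
$$y_a=0,\qquad y_b=1,\qquad y_u=y_{\pi(u)}+z_u .$$
Let $\zeta_1,\dots,\zeta_d$ be independent standard logistic variables, and let $\bar\zeta_u$ be $\zeta_u$ clipped to $[-M,M]$. Define
$$\Psi(z,\zeta)=\sum_{e=\{v,v'\}}\lambda(e)\,|y_v-y_{v'}|-\sum_{u=1}^d\bar\zeta_uz_u+2M\big(\max y-\min y-1\big).$$
This function is convex in $z$. If $v^+$ and $v^-$ are the first maximizer and minimizer of $y$, one subgradient has coordinates
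$$\nabla_u\Psi=\sum_{e=\{v,v'\}:\ v\in D_u,\ v'\notin D_u}\lambda(e)\,\mathrm{sgn}(y_v-y_{v'})-\bar\zeta_u+2M\big(1\{v^+\in D_u\}-1\{v^-\in D_u\}\big).$$
In particular, $|\nabla_u\Psi|\le3Mc_u$.

Call a random $z$ *non-anticipating* if each $\zeta_u$ is independent of $(z_1,\dots,z_{u-1})$. We shall see that the minimum of $\mathbb E\Psi$ over such $z$ is within 2 of $f(A,B)$. We approach this minimum by $K\ge4$ multiplicative gradient steps, with the update rule of [20]. The gradient at $u$ depends on future noise, so we estimate it by splitting the trajectory at $u$.

A *record of depth $h$ and length $i$* consists of $\zeta_u$ and numbers $x^j_{u,+},x^j_{u,-}\in(0,1]$ for $u\le i$ and $j\le h$. Its $j$th iterate is $z^j_u=x^j_{u,+}-x^j_{u,-}$.

**Algorithm 3.1 (Recursive Completion).** *Given a record of depth $h$ and length $i$, execute the following steps for $u=i+1,\dots,d$, and return the completed record. Every call uses fresh randomness.*

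1. ***(Simulate)*** *Sample $\zeta_u$ and set $x^1_{u,+}=x^1_{u,-}=1/(nc_u)$.*
2. ***(Split and Update)*** *For $j=1,\dots,h-1$, copy the part of the record of depth $j$ and length $u$, and complete the copy by Algorithm 3.1. Let $g^j_u$ be the value of $\nabla_u\Psi/(3Mc_u)$ at the $j$th iterate and the noise of the completed copy. Discard the copy and set*
$$x^{j+1}_{u,\pm}=\min\big\{1,\ x^j_{u,\pm}\,(1\mp g^j_u/\sqrt K)\big\}.$$

**Algorithm 3.2 (Importance Function).** *Given $(A,B)$ and $K$, execute the following steps.*

1. ***(Trees)*** *Compute the list of trees in (4).*
2. ***(Simulation)*** *For each tree, complete the empty record of depth $K+1$ and evaluate $\Psi(\bar z,\zeta)$, where $\bar z=K^{-1}\sum_{j\le K}z^j$. Average over a number of independent repetitions that is polynomial in $\nu M$.*
3. ***(Output)*** *Return the smallest average, $\hat f(A,B)$.*

For the main algorithm, fix an order of the vertices. A *node* $x$ consists of an index $j\le k$ and a pair $(A,B)$, obtained from $(\{s\},\{t_j\})$ by assigning an initial segment of the other vertices to $A$ or $B$. Its two children assign the next vertex. There are $k$ root nodes and $n-1$ levels, and a leaf is a complete cut $S=B$.

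Put $Z(x)=Z(A,B)$ and $I(x)=\mathrm e^{-\hat f(A,B)}$. The value $I(x)$ is computed when first needed and then stored. Set
$$K=4+\big\lceil(M\kappa\Lambda)^{2/3}\big\rceil,\qquad \Delta=3+C_1\,\frac{M\kappa\Lambda\,\ln^2(\nu\Lambda)}{\sqrt K},\tag{5}$$
where $C_1$ is the absolute constant of Theorem 3.2 below.

**Algorithm 3.3 (Recursive Splitting Estimator).** *Given $G$, $\varepsilon$, $\beta$, $M$ and $\Theta$, execute the following steps.*

1. ***(Initialization)*** *Let $\hat Z$ be the sum of $I(x)$ over the root nodes, and set $\tau=\varepsilon^2\hat Z\,\mathrm e^{-\Delta-2\Theta}/(10^4n^3)$. Place a Poisson number of particles, with mean $I(x)/\tau$, at each root node $x$.*
2. ***(Splitting)*** *Each particle at a non-leaf node $x$ independently places a Poisson number of particles, with mean $I(x')/I(x)$, at each child $x'$.*
3. ***(Scoring)*** *For each particle at a leaf $x=(j,S)$, sample $\omega$ as in Section 2.1 and compute*
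$$\frac{\tau\,\mathrm e^{-\lambda(S)}}{I(x)}\;2^{-N}\,1\{s\leftrightarrow t_i\text{ for all }i<j\}.$$
4. ***(Output)*** *Return the sum $Y$ of these scores.*

### 3.1. The Analysis

We may regard all values $I(x)$ as drawn in advance, independently of the particles.

**Theorem 3.1 (Unbiased estimator).** *Algorithm 3.3 satisfies $\mathbb E(Y)=\bar r$.*

**Proof:** Given $I$, the expected number of particles at $x$ is $I(x)/\tau$, by induction on the level. Summing the expected scores over the leaves gives (2). ∎

In the next three lemmas, fix $(A,B)$, write $f=f(A,B)$, and assume (C1). We write $H$ for entropy and use the facts (A.1)–(A.3) of Appendix A.

**Lemma 3.1 (Variational formula).** *Fix a tree. Every non-anticipating $z$ satisfies $\mathbb E\Psi(z,\zeta)\ge f-2$. Moreover, there is a set $S^*$ with the Gibbs law, whose indicator $\sigma^*_u$ is a function of $\zeta_1,\dots,\zeta_u$, such that $z^*_u=\sigma^*_u-\sigma^*_{\pi(u)}$ satisfies $\mathbb E\Psi(z^*,\zeta)\le f+2$.*

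**Proof:**

1. **Lower bound.** For real $\theta$, let $S_\theta=\{v:y_v>\theta\}$, with indicator $\sigma^\theta$. Let $J_\theta=1$ if $\theta\notin[0,1)$ and $S_\theta$ is neither empty nor the whole vertex set, and let $J_\theta=0$ otherwise. Then
$$\Psi(z,\zeta)=\int\Big(\lambda(S_\theta)-\sum_u\bar\zeta_u\big(\sigma^\theta_u-\sigma^\theta_{\pi(u)}\big)+2MJ_\theta\Big)\,\mathrm d\theta .$$
The integrand vanishes for $|\theta|\ge n$.

   The variable $\bar\zeta_u$ has mean zero and is independent of $\sigma^\theta_1,\dots,\sigma^\theta_{u-1}$. Hence $\mathbb E(\bar\zeta_u\sigma^\theta_{\pi(u)})=0$, and (A.2) gives
$$\mathbb E(\bar\zeta_u\sigma^\theta_u)\le H(\sigma^\theta_u\mid\sigma^\theta_1,\dots,\sigma^\theta_{u-1}).$$
By the chain rule, the expected integrand is at least $\mathbb E(\lambda(S_\theta)+2MJ_\theta)-H(S_\theta)$.

   If $\theta\in[0,1)$, then $S_\theta$ contains $b$ but not $a$, and (A.1) bounds this quantity below by $f$. If $\theta\ge1$, then $S_\theta$ contains neither root. If $\theta<0$, the same is true of its complement. In these two cases (A.1) and (C1) give the lower bound
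$$-\ln\big(1+\mathrm e^{-2M}\Phi_\beta\big)\ge-\mathrm e^{-M}\ge-1/n .$$
Integration over $\theta$ gives $f-2$.

2. **Upper bound.** Let $p_u$ be the Gibbs probability that $u\in S$, given the earlier choices $\sigma^*_1,\dots,\sigma^*_{u-1}$. Set $\sigma^*_u=1\{\zeta_u>\ln((1-p_u)/p_u)\}$. Then $S^*$ has the Gibbs law, and (A.3) gives $\mathbb E\sum_u\zeta_uz^*_u=H(S^*)$.

   The heights are $y=\sigma^*$, so the last term of $\Psi$ is zero. Clipping changes the expectation by at most $2n\mathrm e^{-M}\le2$. Finally, $\mathbb E\lambda(S^*)-H(S^*)=f$ by (A.1). ∎

The next lemma is the reason that the network size enters only through logarithms.

**Lemma 3.2 (Sparsity).** *We have $\mathbb E\lambda(S^*)\le\kappa(f+M)$. If $f\le\Lambda$, some tree in the list satisfies*
$$R:=\mathbb E\sum_uc_u|z^*_u|=O(\kappa\Lambda\ln n).$$

**Proof:** Applying (A.1) to $\beta\lambda$ and using (C1) gives $H(S^*)\le\beta\,\mathbb E\lambda(S^*)+M$. Together with $\mathbb E\lambda(S^*)=f+H(S^*)$, this proves the first claim.

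Let $g$ be the tree edge from $u$ to its parent. If $g$ is off the $a$–$b$ path, then $D_u$ is a side of the bipartition at $g$. Otherwise $\partial D_u$ is contained in the union of the cuts at $g$ and at the removed edge. In both cases $\lambda(D_u)\le2\lambda(T_g)$. Also, $|z^*_u|=1$ exactly when $g$ crosses $S^*$.

The law of $S^*$ does not depend on the tree. By (4), some tree therefore satisfies
$$\mathbb E\sum_u\lambda(D_u)|z^*_u|\le2C_0\ln n\,\big(\mathbb E\lambda(S^*)+1\big).$$

It remains to count the vertices with $\lambda(D_u)<1$. Suppose there are $i$ of them. The symmetric differences of their sets $D_u$ are $2^i$ distinct sets of free vertices, and a symmetric difference of $i'$ such sets has rate at most $i'$. Thus $(1+\mathrm e^{-1})^i\le\Phi_\beta\le\mathrm e^M$, so $i\le4M$.

For these vertices $c_u\le2$, and for all others $c_u\le2\lambda(D_u)$. Hence
$$R\le4C_0\ln n\,\big(\kappa(\Lambda+M)+1\big)+8M=O(\kappa\Lambda\ln n).\qquad∎$$

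**Lemma 3.3 (Convergence of the recursion).** *For every tree, the vector $\bar z$ of Algorithm 3.2 is non-anticipating, and*
$$\mathbb E\Psi(\bar z,\zeta)\le\mathbb E\Psi(z^*,\zeta)+\frac{3M}{\sqrt K}\Big(2+R\,\big(1+2\ln\nu\big)\Big).$$

**Proof:** All entries with index less than $u$ are fixed before $\zeta_u$ is sampled, so $\bar z$ is non-anticipating.

1. **One coordinate.** Put $\eta=K^{-1/2}\le1/2$. For $x^*\in\{0,1\}$, let $\phi(x)=x-x^*\ln x$. Since $-\ln(1-w)\le w+w^2$ for $|w|\le1/2$, every $g\in[-1,1]$ satisfies
$$\phi\big(x(1-\eta g)\big)-\phi(x)\le-\eta g(x-x^*)+\eta^2x^* .$$
Capping at 1 does not increase $\phi$, and $\phi\ge0$ on $(0,1]$.

   Apply this inequality to $x_{u,+}$ with $g=g^j_u$ and $x^*=\max(z^*_u,0)$. Apply it to $x_{u,-}$ with $g=-g^j_u$ and $x^*=\max(-z^*_u,0)$. Summing over $j$ gives, on every trajectory,
$$\sum_{j=1}^Kg^j_u\,(z^j_u-z^*_u)\le\sqrt K\Big(\frac2{nc_u}+|z^*_u|\big(1+\ln(nc_u)\big)\Big).\tag{6}$$

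2. **The split trajectories.** Let $\mathcal H$ be the part of the main record of depth $j$ and length $u$. The steps that later produce entries of depth at most $j$ read only entries of depth at most $j$, and they use fresh randomness. Given $\mathcal H$, the final main record restricted to depth $j$ therefore has the same law as the completed copy used to compute $g^j_u$.

   Both $z^j_u$ and $z^*_u$ are functions of $\mathcal H$. Consequently,
$$3Mc_u\,\mathbb E\big(g^j_u(z^j_u-z^*_u)\big)=\mathbb E\big(\nabla_u\Psi(z^j,\zeta)\,(z^j_u-z^*_u)\big).\tag{7}$$

3. **Convexity.** We have
$$\Psi(\bar z,\zeta)-\Psi(z^*,\zeta)\le\frac1K\sum_{j=1}^K\sum_u\nabla_u\Psi(z^j,\zeta)\,(z^j_u-z^*_u).$$
Take expectations, apply (7) and then (6), and use $nc_u\le\nu^2$. ∎

**Theorem 3.2 (Accuracy of the importance function).** *Assume (C1). There is an absolute constant $C_1$ such that the following holds for every $K\ge4$, with $\Delta$ defined from $K$ as in (5). Algorithm 3.2 runs in time $(n+1)^K(\nu MK)^{O(1)}$. With probability at least $1-2^{-n}/(100n)$,*
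$$\hat f\ge f-3,\qquad\text{and, if } f\le\Lambda,\qquad \hat f\le f+\Delta .$$

**Proof:** We have $|\Psi|\le2\nu^2+5\nu M$. By Hoeffding's inequality, polynomially many repetitions put every average within 1 of its mean with the stated probability. Lemma 3.1 then gives the lower bound, since it holds for every tree. The upper bound follows from Lemmas 3.1 and 3.3, applied to the tree of Lemma 3.2.

A call of Algorithm 3.1 at depth $h$ makes at most $n$ direct calls at each smaller depth. By induction it generates at most $(n+1)^{h-1}$ calls in total, and each does polynomial work. ∎

It is known that approximate counts can guide a sampler at a cost polynomial in their error factor [21]. The next proof carries this out for splitting.

**Theorem 3.3 (Efficiency of Algorithm 3.3).** *Assume (C1) and (C2). With probability at least $3/4$, Algorithm 3.3 returns $Y$ with $|Y-\bar r|\le\varepsilon\bar r$ within time*
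$$\varepsilon^{-2}\exp\!\Big(2\Theta+O\big(\kappa^2(M\ell)^{2/3}\ln^2(\nu\kappa\ell)\big)\Big).$$

**Proof:** There are at most $n2^n$ nodes. With probability at least $0.99$, the conclusion of Theorem 3.2 holds at all of them. Condition on such values of $I$, and put $Z=\sum_jZ_j$. By (C2), $Z\le n\mathrm e^\Theta\bar r$.

The largest $Z_j$ is at least $\mathrm e^{-\lambda_W}\ge\mathrm e^{-\Lambda}$. Hence
$$\mathrm e^{-\Delta}Z/n\le\hat Z\le\mathrm e^3Z.\tag{8}$$
Write $Y=Y'+Y''$, where $Y'$ collects the scores of the leaves with $\lambda(S)\le\Lambda$.

1. **The remaining leaves.** By (C1), the definition of $\Lambda$, and (3),
$$\mathbb E(Y'')\le n\,\mathrm e^{M-\Lambda/\kappa}\le\varepsilon\bar r/100 .$$
Markov's inequality gives $\mathbb P(Y''>\varepsilon\bar r/4)\le0.04$. Also $|\mathbb E(Y')-\bar r|\le\varepsilon\bar r/100$.

2. **Second moment.** Let $Z'(x)$ be the sum of $\mathrm e^{-\lambda(S)}$ over the leaves at or below $x$ with $\lambda(S)\le\Lambda$. Let $Y_x$ be the contribution to $Y'$ of one particle at $x$ and its descendants. Then $\mathbb E(Y_x)\le\tau Z'(x)/I(x)$, and at a leaf this bound holds for $Y_x$ itself. At other nodes, the variance formula for a compound Poisson sum gives
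$$\mathbb E(Y_x^2)=\big(\mathbb EY_x\big)^2+\sum_{x'\text{ child of }x}\frac{I(x')}{I(x)}\,\mathbb E(Y_{x'}^2).$$
Applying the same formula at the root nodes and iterating, we obtain
$$\mathrm{Var}(Y')\le\tau\sum_x\frac{Z'(x)^2}{I(x)}.$$
If $Z'(x)>0$, then $Z(x)\ge\mathrm e^{-\Lambda}$, and so $I(x)\ge\mathrm e^{-\Delta}Z(x)$. The values $Z(x)$ sum to $Z$ on each level. Using (8),
$$\mathrm{Var}(Y')\le\tau n\,\mathrm e^\Delta Z\le\varepsilon^2\bar r^2/400 .$$
Chebyshev's inequality gives $\mathbb P(|Y'-\mathbb EY'|>\varepsilon\bar r/2)\le0.01$.

3. **Cost.** By (8), the expected number of particles is
$$\sum_x\frac{I(x)}\tau\le\frac{\mathrm e^3nZ}\tau=O\big(n^5\varepsilon^{-2}\mathrm e^{2\Delta+2\Theta}\big).$$
It is at most ten times this bound with probability at least $0.9$. Each particle needs at most two calls of Algorithm 3.2 or one connectivity computation, and the initialization needs $k$ calls. By (3) and (5), both $\Delta$ and $K\ln(n+1)$ are $O(\kappa^2(M\ell)^{2/3}\ln^2(\nu\kappa\ell))$. This term also absorbs the polynomial factors.

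The exceptional probabilities sum to less than $1/4$. ∎

## 4. Results for Highly Reliable Networks

We now verify (C1) and (C2) for three models. In each corollary the topology and terminal set are arbitrary. "Estimated" means to relative error $\varepsilon$, with probability at least $3/4$.

### 4.1. Model 1: few failed edges

**Corollary 4.1.** *If all $q_e\le1/2$ and $\sum_eq_e\le M$, where $M\ge\ln n$, then $\bar r$ can be estimated in time (1).*

**Proof:** Take $\beta=1-1/\ln\nu$, so that $\kappa=\ln\nu$. If $q_e\ge1/\nu$, then $q_e^\beta\le\mathrm e\,q_e$. Otherwise $q_e^\beta\le\mathrm e/\nu$. Since $G$ is connected, distinct sets $S\subseteq V\setminus\{s\}$ have distinct cuts. Hence
$$\Phi_\beta\le\prod_e(1+q_e^\beta)\le\mathrm e^{6M}.$$

The probability that the set of failed edges is exactly $\partial S$ is at least $\mathrm e^{-\lambda(S)}\prod_e(1-q_e)\ge\mathrm e^{-\lambda(S)}4^{-M}$. These events are disjoint. For the sets counted by $Z_j$, each of them disconnects $W$. Thus $Z_j\le4^M\bar r$.

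Apply Theorem 3.3 with $6M$ in place of $M$ and $\Theta=2M$, noting that $M\le(M\ell)^{2/3}$. ∎

### 4.2. Model 2: reliable cuts

This model allows individual edges to be unreliable. Let $\lambda_{\min}$ be the least rate of any nontrivial cut of $G$. The number of cuts with rate at most $\alpha\lambda_{\min}$ is $O(n^{2\alpha})$, uniformly in $\alpha\ge1$ [2]. If $\beta\lambda_{\min}\ge2\ln n$, the $i$th smallest cut therefore contributes $O(1/i)$ to $\Phi_\beta$. There are fewer than $2^n$ cuts, so
$$\beta\lambda_{\min}\ge2\ln n\quad\Longrightarrow\quad\Phi_\beta=O(n).\tag{9}$$

**Corollary 4.2.** *If $\Phi_{1/2}\le\mathrm e^M$, where $M\ge\ln n$, then $\bar r$ can be estimated in time (1). In particular, this holds with $M=O(\ln n)$ if every cut fails with probability at most $n^{-4}$.*

**Proof:** Take $\beta=1/2$. Let $S,S'$ range over the sets that contain $t_j$ but not $s$. In the experiment of Section 2.1, $2^N$ counts the sets $S'$ compatible with $\omega$. Therefore
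$$\mathbb E_j(2^N)=\frac1{Z_j}\sum_{S,S'}\mathbb P(\text{all edges of }\partial S\cup\partial S'\text{ fail}).$$
Put $X=S\triangle S'$, which avoids $s$ and $t_j$. Every edge of $\partial S\cup\partial S'$ lies in exactly two of the cuts $\partial S$, $\partial S'$ and $\partial X$. By the Cauchy–Schwarz inequality,
$$\mathbb E_j(2^N)=\frac1{Z_j}\sum_X\mathrm e^{-\lambda(X)/2}\sum_S\mathrm e^{-\lambda(S)/2}\,\mathrm e^{-\lambda(S\triangle X)/2}\le\Phi_{1/2}.$$
Jensen's inequality gives $\mathbb E_j(2^{-N})\ge\mathrm e^{-M}$. By (2), condition (C2) holds with $\Theta=M$, and Theorem 3.3 applies. The last claim follows from (9). ∎

### 4.3. Model 3: Karger's reliable regime

**Corollary 4.3.** *Fix $\delta>0$, and suppose that every cut fails with probability at most $n^{-2-\delta}$. Then, with $M=O(\ln n)$, the unreliability can be estimated in time*
$$\varepsilon^{-2}\exp\!\Big(O_\delta\big(\ell/\ln(2+\ell)+\ln^{12}\nu\big)\Big).$$

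**Proof:** Take $\beta=2/(2+\delta)$. By (9), condition (C1) holds with $M=O(\ln n)$.

To check (C2), we may assume $Z_j>\bar r$. Then $-\ln Z_j\le\Lambda$, and Lemma 3.2 gives $\mathbb E_j\lambda(S)\le2\kappa\Lambda$.

Under the original failure law, let $N_0$ count the components that avoid $s$. Then $\mathbb E(2^{N_0})=\Phi_1\le\mathrm e^M$, so $\mathbb E(N_0)\le2M$.

Now condition on $S$, and consider a vertex set $X$ lying on one side of the cut. Let $w_X$ be the total rate of $\partial X\cap\partial S$. Deleting $\partial S$ multiplies the probability that $X$ is a component by $\mathrm e^{w_X}$. Fix $\gamma>1$. The expected number of components that avoid $s$ and have $w_X\le\ln\gamma$ is at most $2\gamma M$. At most $2\lambda(S)/\ln\gamma$ components have $w_X>\ln\gamma$, because each edge touches at most two components. Thus
$$\mathbb E_j(N)\le\Theta:=2\gamma M+4\kappa\Lambda/\ln\gamma .$$
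Jensen's inequality and (2) give (C2). With $\gamma=2+\sqrt{\Lambda/M}$, we have $\Theta=O_\delta(\ell/\ln(2+\ell/M))$.

If $\ell\ge\ln^{12}\nu$, both terms in the exponent of Theorem 3.3 are $O_\delta(\ell/\ln(2+\ell))$. Otherwise both are $O_\delta(\ln^{12}\nu)$. ∎

### 4.4. Hardness of the models

The three assumptions do not make the problem easy. The following standard reduction, in the manner of [1], is included for completeness.

**Proposition 4.1.** *An FPRAS for two-terminal unreliability on networks that satisfy all three assumptions, with $M=O(\ln n)$, would give an FPRAS for #BIS.*

**Proof:** Take a bipartite graph with classes $U,U'$, no isolated vertices, and $c\ge1$ edges. Add terminals $s$ and $t$. Replace each edge $\{u,u'\}$, with $u\in U$ and $u'\in U'$, by the path $s,u,u',t$, keeping parallel edges.

A cut $S$ with $t\in S$ and $s\notin S$ meets this path three times if $u\in S$ and $u'\notin S$, and once otherwise. The minimum cuts therefore have $c$ edges. They correspond bijectively to the independent sets, through $S\mapsto(U\cap S)\cup(U'\setminus S)$.

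Give every edge the failure probability $q=\varepsilon16^{-m}$. All three assumptions then hold, the third with $\delta=2$. Failure sets with more than $c$ edges contribute at most $2^mq^{c+1}$ to $\bar r$. Hence $\bar r/q^c$ is the number of independent sets, up to a factor $1\pm\varepsilon$. ∎

## 5. Concluding Remarks

We have shown that splitting can be logarithmically efficient, up to a quasi-polynomial factor, on highly reliable networks of arbitrary topology and with arbitrary terminals. In Models 1 and 2 with $M=O(\ln\nu)$, the cost is subexponential in $\ln(1/\bar r)$. The importance function need not be supplied by the user, since a recursion of splitting steps computes it to within the proved error.

The result is a complexity guarantee, and we report no numerical experiments. The bounds improve on Crude Monte Carlo only when $\ln(1/\bar r)$ exceeds a power of $\ln\nu$.

Two questions remain open. The first is whether the quasi-polynomial factor can be made polynomial. The second is whether the reliability assumptions can be removed. Our argument uses them to control the entropy of the cuts and the factor $2^N$ in (2). Both can become too large when many parts of the network are disconnected in a typical state.

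## Appendix A. Entropy and Logistic Noise

Let $S$ be a random element of a finite set, and let $U$ be a real function on that set. Nonnegativity of relative entropy gives
$$\mathbb E\,U(S)-H(S)\ge-\ln\sum_{S'}\mathrm e^{-U(S')},\tag{A.1}$$
with equality when the law of $S$ is proportional to $\mathrm e^{-U}$.

A standard logistic variable $\zeta$ has quantile function $Q(w)=\ln(w/(1-w))$. Direct integration gives
$$\int_{1-p}^1Q(w)\,\mathrm dw=H_2(p):=-p\ln p-(1-p)\ln(1-p).$$

Let $\sigma\in\{0,1\}$ have mean $p$ and depend on $\zeta$ in any way. The expectation $\mathbb E(\bar\zeta\sigma)$ is largest when $\sigma$ selects the upper $p$-tail of $\zeta$. By symmetry, the integral of the clipped quantile function over that tail equals its integral over the upper $\min(p,1-p)$-tail. On the latter tail, clipping can only reduce the integrand. Therefore
$$\mathbb E(\bar\zeta\sigma)\le H_2(p).\tag{A.2}$$

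Finally, the integral above and the bound $\mathbb P(|\zeta|>w)\le2\mathrm e^{-w}$ give
$$\mathbb E\big(\zeta\,1\{\zeta>Q(1-p)\}\big)=H_2(p),\qquad \mathbb E|\zeta-\bar\zeta|\le2\mathrm e^{-M}.\tag{A.3}$$

## References

[1] J. S. Provan, M. O. Ball, The complexity of counting cuts and of computing the probability that a graph is connected, SIAM J. Comput. 12 (1983) 777–788.

[2] D. R. Karger, A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem, SIAM J. Comput. 29 (1999) 492–514.

[3] R. Cen, J. Li, D. Panigrahi, Network unreliability in almost-linear time, in: Proc. STOC, 2025.

[4] Z. Zheng, A fully polynomial randomized approximation scheme for hypergraph unreliability, arXiv:2610.41714 (2026).

[5] W. Feng, Y. Fu, H. Guo, Approximating two-terminal network reliability, arXiv:2608.02523 (2026).

[6] M. Dyer, L. A. Goldberg, C. Greenhill, M. Jerrum, The relative complexity of approximate counting problems, Algorithmica 38 (2004) 471–500.

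[7] T. Elperin, I. B. Gertsbakh, M. Lomonosov, Estimation of network reliability using graph evolution models, IEEE Trans. Reliab. 40 (1991) 572–581.

[8] Z. I. Botev, P. L'Ecuyer, G. Rubino, R. Simard, B. Tuffin, Static network reliability estimation via generalized splitting, INFORMS J. Comput. 25 (2013) 56–71.

[9] P. L'Ecuyer, G. Rubino, S. Saggadi, B. Tuffin, Approximate zero-variance importance sampling for static network reliability estimation, IEEE Trans. Reliab. 60 (2011) 590–604.

[10] R. Vaisman, D. P. Kroese, I. B. Gertsbakh, Splitting sequential Monte Carlo for efficient unreliability estimation of highly reliable networks, Structural Safety 63 (2016) 1–10.

[11] R. M. Karp, M. Luby, Monte-Carlo algorithms for the planar multiterminal network reliability problem, J. Complexity 1 (1985) 45–64.

[12] R. G. Edwards, A. D. Sokal, Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm, Phys. Rev. D 38 (1988) 2009–2012.

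[13] T. Hazan, S. Maji, T. Jaakkola, On sampling from the Gibbs distribution with random maximum a-posteriori perturbations, in: Proc. NIPS, 2013.

[14] T. Shpakova, F. Bach, Parameter learning for log-supermodular distributions, in: Proc. NIPS, 2016.

[15] Y. Chen, D. A. Goldberg, Beating the curse of dimensionality in options pricing and optimal stopping, arXiv:1807.02227 (2018).

[16] J. Zhang, P. Jaillet, Efficient online mirror descent stochastic approximation for multi-stage stochastic programming, preprint (2025).

[17] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks, in: Proc. STOC, 2008, pp. 255–264.

[18] A. Mądry, Fast approximation algorithms for cut-based problems in undirected graphs, in: Proc. FOCS, 2010, pp. 245–254.

[19] J. Sherman, Nearly maximum flows in nearly linear time, in: Proc. FOCS, 2013, pp. 263–269.

[20] N. Cesa-Bianchi, Y. Mansour, G. Stoltz, Improved second-order bounds for prediction with expert advice, Machine Learning 66 (2007) 321–352.

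[21] A. Sinclair, M. Jerrum, Approximate counting, uniform generation and rapidly mixing Markov chains, Inform. and Comput. 82 (1989) 93–133.
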